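\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}

\title{A short proof of the concentration bounds for two time scale
stochastic approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the concentration bounds of Borkar and
Pattathil for nonlinear two time scale stochastic approximation. After a small
pathwise correction of the iterates, a Lipschitz Lyapunov function reduces each
time scale to a scalar linear inequality. The argument needs one derivative
instead of two, and it bounds the failure probability by a single series that
involves only the fast stepsize.
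\end{abstract}

\section{Introduction}

We study the coupled recursions in $\R^d\times\R^s$
\begin{align}
x_{n+1}&=x_n+a_n\big(h(x_n,y_n)+M^{(1)}_{n+1}\big),\label{eq:x}\\
y_{n+1}&=y_n+b_n\big(g(x_n,y_n)+M^{(2)}_{n+1}\big),\label{eq:y}
\end{align}
with deterministic stepsizes $0<b_n\le a_n<1$ such that
\[
\sum_n b_n=\infty,\quad \sum_n a_n^2<\infty,\quad
\epsilon_n:=\frac{b_n}{a_n}\to0 .
\]
Two ordinary differential equations (ODEs) describe their mean behavior. The fast
one is
\begin{equation}\label{eq:fast}
\dot x(t)=h(x(t),y),
\end{equation}
which for each frozen $y$ is assumed to have a globally asymptotically stable
equilibrium $\lambda(y)$. The slow one is
\begin{equation}\label{eq:slow}
\dot y(t)=\bar g(y(t)),\qquad \bar g(y):=g(\lambda(y),y),
\end{equation}
and is assumed to have such an equilibrium $y^*$. Thus $x_n$ should stay near
$z_n:=\lambda(y_n)$ while $y_n$ approaches $y^*$ \cite{Bor97}.

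Borkar and Pattathil \cite[Theorems IV.1 and IV.2]{BP} bound the probability that
these errors stay below $\epsilon$ forever after a specified time. They apply
Alekseev's formula to three interpolated paths and estimate the resulting terms in
eight lemmas. They also use seven results from the single time scale analysis of
Thoppe and Borkar \cite{TB}. Related estimates are known for linear schemes
\cite{DSTM}, for lock-in probabilities under Markov noise \cite{KB}, and for
projected schemes with a contractive fast map \cite{SBM}. We know of no other proof
of the bounds of \cite{BP} in their generality.

Our purpose is to prove them from three textbook facts: Gronwall's inequality,
Doob's maximal inequality and the solvability of Lyapunov's matrix equation. The
closest argument is that of Chandak \cite{Cha26} for contractions on one time scale.
He switches the noise off outside a good event, subtracts an averaged noise from the
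iterates as in \cite{BC}, and obtains a one-step inequality for a nonsmooth norm.
(See \cite{Cha25} for mean square bounds on two time scales by such a subtraction.)
We follow this plan, with Yoshizawa's Lyapunov function \cite{Yos} in place of the
contraction norm. A Lipschitz Lyapunov function for the slow ODE also appears, as a
hypothesis, in \cite{SBM}. Our splitting of the noise is a quantitative form of the
decomposition condition in \cite{WCK}, and the block estimate behind it is the one
used for sub-Gaussian noise in \cite[Section 4]{Ben}. What we contribute is the
combination of these ideas; each is proved below in the form needed.

The standing assumptions are as follows.
\begin{itemize}
\item \textbf{(A1)} The maps $h,g,\lambda$ are Lipschitz and $g$ is bounded. We
write $L$ for a common Lipschitz constant of $h,g,\lambda,\bar g$, using the norm
$\|x\|+\|y\|$ on pairs.

\item \textbf{(A2)} Let $\F_n$ be generated by the iterates and the noise up to
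time $n$. For $i=1,2$ we have $\E[M^{(i)}_{n+1}|\F_n]=0$ and
\[
\Prob(\|M^{(i)}_{n+1}\|>u\,|\,\F_n)\le c_1(x_n)e^{-c_2(x_n)u}
\]
for all $u>u_L$, where $c_1,c_2$ are positive continuous functions and $u_L$ is a
constant.

\item \textbf{(A3)} The maps $h$ and $\bar g$ are $C^1$. There are
$\kappa_x,\kappa_y>0$ such that the eigenvalues of $\nabla_xh(\lambda(y),y)$ have
real parts less than $-\kappa_x$ for each $y$, and those of $\nabla\bar g(y^*)$
have real parts less than $-\kappa_y$.
\end{itemize}
Assumption (A3) and the continuity of $c_1,c_2$ enter \cite{BP} through its use of
\cite{TB}, where the drift must even be $C^2$. The decay exponent of \cite{TB} lies
strictly below the spectral gap (see (1.9)--(1.11) there), so the exponents
$\kappa_x,\kappa_y$ of \cite{BP} are admissible in (A3).

\section{Yoshizawa's Lyapunov Function}

Let $\phi_t(x,y)$ and $\psi_t(y)$ be the solutions of \eqref{eq:fast} and
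\eqref{eq:slow} that start at $x$ and at $y$. Gronwall's inequality gives
\begin{equation}\label{eq:gron}
\|\phi_t(x,y)-\phi_t(x',y')\|\le e^{Lt}(\|x-x'\|+\|y-y'\|).
\end{equation}
It also gives $\|\phi_t(x,y)-x\|\le te^{Lt}\|h(x,y)\|$. Hence, for $0\le a\le1$,
\begin{equation}\label{eq:euler}
\|\phi_a(x,y)-x-ah(x,y)\|\le Le^La^2\|h(x,y)\|,
\end{equation}
and likewise for $\psi$ and $\bar g$. Following \cite{Yos}, set
\begin{align*}
W(x,y)&:=\sup_{t\ge0}e^{\kappa_xt}\|\phi_t(x,y)-\lambda(y)\|,\\
U(y)&:=\sup_{t\ge0}e^{\kappa_yt}\|\psi_t(y)-y^*\|.
\end{align*}

\begin{lemma}\label{lem:W}
The function $W$ is finite and locally Lipschitz, $W(\lambda(y),y)=0$, and for
$t\ge0$,
\begin{align*}
\|x-\lambda(y)\|&\le W(x,y),\\
W(\phi_t(x,y),y)&\le e^{-\kappa_xt}W(x,y).
\end{align*}
The same holds for $U$, with $\psi,y^*,\kappa_y$ in place of
$\phi,\lambda(y),\kappa_x$.
\end{lemma}

\begin{proof}
We treat $W$, since $U$ is the case without a parameter. Only finiteness and the
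Lipschitz property need proof; the rest follows from the definition and the flow
property. Suppose that on some set of pairs $(x,y)$,
\begin{equation}\label{eq:exp}
\|\phi_t(x,y)-\lambda(y)\|\le Ae^{-\mu t}\|x-\lambda(y)\|\quad\forall t\ge0,
\end{equation}
where $A\ge1$ and $\mu>\kappa_x$. On that set $W\le A\|x-\lambda(y)\|$. Moreover,
the supremum can be restricted to $t\le(\log A)/(\mu-\kappa_x)$, because later
terms do not exceed the term $t=0$. By \eqref{eq:gron} the remaining terms have a
common Lipschitz constant, so $W$ is Lipschitz on the set. It therefore suffices to
prove \eqref{eq:exp} near an arbitrary point $(x',y')$.

Let $J=\nabla_xh(\lambda(y'),y')$ and choose $\mu>\kappa_x$ with $J+\mu I$
Hurwitz. Then there is a positive definite $P$ with
$(J+\mu I)^\top P+P(J+\mu I)=-I$. Write $u=x-\lambda(y)$. Since
$h(\lambda(y),y)=0$ and $h$ is $C^1$, we have $h(x,y)=Ju+o(\|u\|)$ as
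$(u,y)\to(0,y')$. So for small $\rho>0$,
\[
2u^\top Ph(x,y)\le-2\mu\,u^\top Pu
\]
on the open set $E=\{(x,y):u^\top Pu<\rho,\ \|y-y'\|<\rho\}$. Trajectories
starting in $E$ thus remain there and satisfy \eqref{eq:exp} for some $A$.

By global asymptotic stability, the trajectory from $(x',y')$ is in $E$ at some
time $t'$. By \eqref{eq:gron}, so are the trajectories from all nearby points, and
up to time $t'$ their distance to $\lambda(y)$ grows by a factor of at most
$e^{Lt'}$. They satisfy \eqref{eq:exp} with $Ae^{(L+\mu)t'}$ in place of $A$.
\end{proof}

\section{Error Bounds}\label{sec:err}

\subsection{Splitting the noise}

The next lemma is the only probabilistic step. It writes the noise as the increment
of a small sequence plus a small drift.

\begin{lemma}\label{lem:noise}
Let $\xi_{n+1}$, $n\ge n_0$, be martingale differences in $\R^p$ that satisfy the
tail bound in (A2) with constant $c_1,c_2$. Let $\alpha_n\in(0,1)$ be deterministic
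with infinite sum. There are random vectors $S_n,m_n$ with $S_{n_0}=0$ and
\[
\alpha_n\xi_{n+1}=S_{n+1}-S_n+\alpha_nm_n
\]
such that, for each $\delta>0$, all of them have norm at most $\delta$ with
conditional probability, given $\F_{n_0}$, at least
\[
1-2p\sum_{n\ge n_0}\exp\Big(-\frac{c\min(\delta,\delta^2)}{\alpha_n}\Big).
\]
Here $c>0$ depends only on $c_1,c_2,u_L,p$.
\end{lemma}

\begin{proof}
Cut $\{n_0,n_0+1,\dots\}$ into consecutive blocks $I$ whose lengths
$\ell_I:=\sum_{k\in I}\alpha_k$ lie in $[1,2]$. For $n\in I$ put
\[
m_n=\frac1{\ell_I}\sum_{k\in I}\alpha_k\xi_{k+1},\quad
S_n=\sum_{k=n_0}^{n-1}\alpha_k(\xi_{k+1}-m_k).
\]
Complete blocks contribute nothing to $S_n$. Hence $\|S_n\|,\|m_n\|\le\delta$ for
all $n$, provided that every partial sum
$\sum_{k\in I,\,k\le j}\alpha_k\xi_{k+1}$ has norm at most $\delta/2$.

Let $\zeta_{k+1}$ be a fixed coordinate of $\xi_{k+1}$ or of $-\xi_{k+1}$, and let
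$\theta_0=c_2/2$. The tail bound gives a constant $\sigma>0$ with
$\E[\zeta_{k+1}^2e^{\theta_0|\zeta_{k+1}|}|\F_k]\le\sigma$. From
$e^v\le1+v+v^2e^{|v|}$ we get
\[
\E[e^{\theta\zeta_{k+1}}|\F_k]\le e^{\sigma\theta^2},\qquad 0\le\theta\le\theta_0 .
\]
Put $\alpha_I=\max_{k\in I}\alpha_k$, so that
$\sum_{k\in I}\alpha_k^2\le2\alpha_I$, and let
$Z_j=\sum_{k\in I,\,k\le j}\alpha_k\zeta_{k+1}$. Doob's inequality for the
submartingale $\exp(\theta Z_j/\alpha_I)$ yields
\[
\Prob\Big(\max_{j\in I}Z_j>\eta\,\Big|\,\F_{n_0}\Big)
\le\exp\Big(-\frac{\theta\eta-2\sigma\theta^2}{\alpha_I}\Big).
\]
Take $\eta=\delta/(2\sqrt p)$ and $\theta=\min(\theta_0,\eta/(4\sigma))$. The
numerator is then at least $\theta\eta/2\ge c\min(\delta,\delta^2)$. Sum over the
$2p$ signed coordinates and over the blocks, noting that $\alpha_I=\alpha_n$ for
some $n\in I$.
\end{proof}

The vectors $S_n,m_n$ need not be adapted. This does no harm, because the rest of
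the argument is pathwise.

\subsection{One-step bounds}

For $\rho>0$ define the compact set
\[
D(\rho):=\{(x,y):\|x-\lambda(y)\|\le\rho,\ \|y-y^*\|\le\rho\}.
\]
Fix $R>0$, and put $r:=1+\sup_{D(R)}\max(W,U)$ and $D:=D(r+1)$. On $D$, the
functions $W,U$ are Lipschitz and $c_1,1/c_2$ are bounded. Below, $K$,
$\delta_0$ and the constants in $O(\cdot)$ are positive, may change from line to
line, and depend only on $R$ and the data in (A1)--(A3). Let $\delta$ and $n_0$
satisfy
\begin{equation}\label{eq:small}
a_n\le\delta,\quad\epsilon_n\le\delta\qquad\forall n\ge n_0 .
\end{equation}

Apply Lemma \ref{lem:noise} to $M^{(i)}_{n+1}\mathbf 1\{(x_n,y_n)\in D\}$, with
$\alpha_n=a_n$ for $i=1$ and $\alpha_n=b_n$ for $i=2$. Let $G$ be the event that
all the resulting vectors $S^{(i)}_n,m^{(i)}_n$ have norm at most $\delta$. Since
$b_n\le a_n$,
\begin{equation}\label{eq:G}
\Prob(G^c|\F_{n_0})\le2(d+s)\sum_{n\ge n_0}
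\exp\Big(-\frac{c\min(\delta,\delta^2)}{a_n}\Big).
\end{equation}
Define the corrected iterates and their Lyapunov values by
\begin{align*}
\hat x_n&=x_n-S^{(1)}_n,& \hat y_n&=y_n-S^{(2)}_n,\\
w_n&=W(\hat x_n,\hat y_n),& v_n&=U(\hat y_n).
\end{align*}
On $G$, Lemma \ref{lem:W} gives
\begin{equation}\label{eq:back}
\|x_n-z_n\|\le w_n+(1+L)\delta,\quad\|y_n-y^*\|\le v_n+\delta .
\end{equation}

\begin{lemma}\label{lem:step}
Let $\delta\le\delta_0$ and $n\ge n_0$. On $G$, if $w_n,v_n\le r$, then
\begin{align}
w_{n+1}&\le e^{-\kappa_xa_n}w_n+Ka_n(\delta+a_nw_n),\label{eq:w}\\
v_{n+1}&\le e^{-\kappa_yb_n}v_n+Kb_n(\delta+w_n).\label{eq:v}
\end{align}
\end{lemma}

\begin{proof}
For small $\delta_0$, \eqref{eq:back} shows that $(x_n,y_n)\in D$. The indicator
equals one, so \eqref{eq:x} and \eqref{eq:y} become
\begin{align*}
\hat x_{n+1}&=\hat x_n+a_n\big(h(x_n,y_n)+m^{(1)}_n\big),\\
\hat y_{n+1}&=\hat y_n+b_n\big(g(x_n,y_n)+m^{(2)}_n\big).
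\end{align*}
By (A1) and $\|\hat x_n-\lambda(\hat y_n)\|\le w_n$,
\begin{gather*}
h(x_n,y_n)=h(\hat x_n,\hat y_n)+O(\delta),\quad
\|h(\hat x_n,\hat y_n)\|\le Lw_n,\\
g(x_n,y_n)=\bar g(\hat y_n)+O(\delta+w_n).
\end{gather*}
Also $\hat y_{n+1}-\hat y_n=O(b_n(1+\delta))=O(a_n\delta)$, because $g$ is bounded
and $b_n\le a_n\min(1,\delta)$. The Euler errors in \eqref{eq:euler} are
$O(a_n^2w_n)$ for $\phi$ and $O(b_n^2)=O(b_n\delta)$ for $\psi$. Therefore
\begin{align*}
(\hat x_{n+1},\hat y_{n+1})&=\big(\phi_{a_n}(\hat x_n,\hat y_n),\hat y_n\big)
+O(a_n\delta+a_n^2w_n),\\
\hat y_{n+1}&=\psi_{b_n}(\hat y_n)+O(b_n\delta+b_nw_n).
\end{align*}
By Lemma \ref{lem:W}, the first leading term lies in $D(r)$ and the second lies
within $r$ of $y^*$. The first remainder is $O(\delta)$, so
$(\hat x_{n+1},\hat y_{n+1})\in D$ for small $\delta_0$. Now apply $W$ to the first
line and $U$ to the second, and use their Lipschitz property on $D$ and their decay
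along the flows.
\end{proof}

\subsection{Deviation bounds for $\{x_n\}$ and $\{y_n\}$}

Measure time from $n_0$ by $\tilde t_n=\sum_{k=n_0}^{n-1}a_k$ and
$\hat t_n=\sum_{k=n_0}^{n-1}b_k$.

\begin{lemma}\label{lem:dev}
Let $\delta\le\delta_0$. On $G$, if $(x_{n_0},y_{n_0})\in D(R)$, then for all
$n\ge n_0$,
\begin{align*}
\|x_n-z_n\|&\le K\big(e^{-\kappa_x\tilde t_n}\|x_{n_0}-z_{n_0}\|+\delta\big),\\
\|y_n-y^*\|&\le K\big(e^{-\kappa_y\hat t_n}\|y_{n_0}-y^*\|+\delta\big).
\end{align*}
\end{lemma}

\begin{proof}
All sums run over $n_0\le k<n$. Since $a_k<1$, comparison with an integral bounds
each of
\[
\sum_ka_ke^{-\kappa_x(\tilde t_n-\tilde t_{k+1})},\qquad
\sum_ka_ke^{-\kappa_x\tilde t_k}
\]
by $e^{\kappa_x}/\kappa_x$. The same is true with $b,\hat t,\kappa_y$ in place of
$a,\tilde t,\kappa_x$.

We have $w_{n_0},v_{n_0}\le r-1$. Suppose that $w_k,v_k\le r$ for $n_0\le k<n$.
Then $a_kw_k\le r\delta$, and iterating \eqref{eq:w} gives
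\begin{equation}\label{eq:wn}
w_j\le e^{-\kappa_x\tilde t_j}w_{n_0}+K\delta,\qquad n_0\le j\le n .
\end{equation}
Insert this in \eqref{eq:v}, iterate, and use $b_k\le\delta a_k$:
\begin{align}
v_n&\le e^{-\kappa_y\hat t_n}v_{n_0}+K\delta
+Kr\sum_kb_ke^{-\kappa_x\tilde t_k}\nonumber\\
&\le e^{-\kappa_y\hat t_n}v_{n_0}+K\delta.\label{eq:vn}
\end{align}
These constants do not depend on $n$. If $K\delta_0\le1$, then $w_n,v_n\le r$, so
\eqref{eq:wn} and \eqref{eq:vn} hold for all $n$ by induction. Finally, $W$ and $U$
are Lipschitz on $D$ and vanish at the equilibria, so
$w_{n_0}\le K\|x_{n_0}-z_{n_0}\|$ and $v_{n_0}\le K\|y_{n_0}-y^*\|$. Substituting
in \eqref{eq:back} finishes the proof.
\end{proof}

\section{Concentration Bounds}

\subsection{Concentration of $\|x_n-z_n\|$ and $\|y_n-y^*\|$}

Let $B$ denote a bounded set of initial values, in $\R^d$ or $\R^s$ as appropriate.
Choose $R$ so that $x,y\in B$ implies $(x,y)\in D(R)$. Fix any $\bar\epsilon>0$,
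however large. From now on $K$ is the constant of Lemma \ref{lem:dev}, enlarged so
that $K\ge1$ and $\bar\epsilon/(8K)\le\delta_0$.

Given $\epsilon\in(0,\bar\epsilon]$, take $n_0$ such that
$a_n,\epsilon_n\le\epsilon/(8K)$ for all $n\ge n_0$. Take $T_x,T_y\ge0$, which may
depend on the state at time $n_0$, such that
\begin{align*}
e^{-\kappa_x\tilde t_n}\|x_{n_0}-z_{n_0}\|&\le\frac{\epsilon}{8K}
\quad\forall n\ge n_0+T_x,\\
e^{-\kappa_y\hat t_n}\|y_{n_0}-y^*\|&\le\frac{\epsilon}{8K}
\quad\forall n\ge n_0+T_y .
\end{align*}
These are the conditions on $n_0$ and $T$ in \cite{BP}, except that
$\|x_{n_0}-z_{n_0}\|$ is replaced there by an upper bound $H_{n_0}$. The events of
interest are
\begin{align*}
E_x&:=\{\|x_n-z_n\|\le\epsilon\ \ \forall n\ge n_0+T_x\},\\
E_y&:=\{\|y_n-y^*\|\le\epsilon\ \ \forall n\ge n_0+T_y\}.
\end{align*}
With $\delta=\epsilon/(8K)$, condition \eqref{eq:small} holds. On $G$, Lemma
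\ref{lem:dev} bounds both errors by $2K\delta\le\epsilon$ from the stated times on.
Together with \eqref{eq:G}, this proves the main result, with $C_1=2(d+s)$ and
$C_2=c/(8K)^2$.

\begin{theorem}\label{thm:main}
Assume (A1)--(A3). For $\epsilon,n_0,T_x,T_y$ as above,
\begin{multline}\label{eq:main}
\Prob(E_x\cap E_y\,|\,x_{n_0},y_{n_0},z_{n_0}\in B)\\
\ge1-C_1\sum_{n\ge n_0}\exp\Big(-\frac{C_2\min(\epsilon,\epsilon^2)}{a_n}\Big).
\end{multline}
The constants $K,C_1,C_2$ depend only on $B$, $\bar\epsilon$ and the data in
(A1)--(A3).
\end{theorem}

To compare, the lower bound of \cite{BP} for the fast iterate, with its cases
$\epsilon\le1$ and $\epsilon>1$ written together, is
\begin{multline}\label{eq:BP}
1-C_1\sum_{n\ge n_0}\Big[e^{-C_2\sqrt{\epsilon/a_n}}
+e^{-C_2\sqrt{\epsilon/\epsilon_n}}\\
+e^{-C_2\min(\epsilon,\epsilon^2)/\beta_n}\Big],
\end{multline}
where $\beta_n=\max_{n_0\le k<n}a_ke^{-\kappa_x(\tilde t_n-\tilde t_{k+1})}$. For
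the slow iterate a fourth series is subtracted. It has the form of the third, with
$\beta_n$ replaced by its analogue $\gamma_n$ built from $b,\hat t,\kappa_y$. Since
$\beta_{n+1}\ge a_n$, the series in \eqref{eq:main} is at most the third series in
\eqref{eq:BP}. So \eqref{eq:main} implies both lower bounds, in both ranges of
$\epsilon$.

The gain can be substantial. For $a_n=1/n$ and $b_n=1/(n\log n)$, $n\ge3$, the
second series in \eqref{eq:BP} diverges, while the series in \eqref{eq:main} is
geometric.

\subsection{Uniformity in $y$ and $\epsilon$}

Two points are left implicit in \cite{BP}. First, its bound for the fast iterate is
conditioned only on $x_{n_0},z_{n_0}\in B$, the constants of the fast system being
treated as independent of $y$. We state this convention as a hypothesis.
\begin{itemize}
\item \textbf{(U1)} On each tube $\{(x,y):\|x-\lambda(y)\|\le\rho\}$, the estimate
\eqref{eq:exp} holds with a single pair $A,\mu$, and $c_1,1/c_2$ are bounded.
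\end{itemize}
Second, no upper limit on $\epsilon$ is displayed in the theorems of \cite{BP},
although one is inherited from \cite[Lemma 3.1]{TB}. The limit can be removed when
the assumptions are global.
\begin{itemize}
\item \textbf{(U2)} The estimate \eqref{eq:exp} and its analogue for $\psi$ hold on
the whole space, and $c_1,1/c_2$ are bounded.
\end{itemize}

\begin{theorem}\label{thm:unif}
Assume (A1)--(A3).

(a) Under (U1), the right side of \eqref{eq:main}, with suitable $K,C_2$, is a
lower bound for $\Prob(E_x\,|\,x_{n_0},z_{n_0}\in B)$.

(b) Under (U2), part (a) and \eqref{eq:main} hold for all $\epsilon>0$, with
constants that may depend on $\sum_na_n^2$ but not on $\epsilon$.
\end{theorem}

\begin{proof}
(a) Delete all mention of $y^*$, $U$ and $v_n$ from Section \ref{sec:err}, so that
$D(\rho)$ becomes a tube, and take $R\ge\operatorname{diam}B$. The derivation of
\eqref{eq:G} and \eqref{eq:wn} used compactness only to make $W$ bounded and
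Lipschitz, and $c_1,1/c_2$ bounded, on $D(\rho)$. These properties now follow from
(U1) and the first paragraph of the proof of Lemma \ref{lem:W}.

(b) The same paragraph shows that $W,U$ are globally Lipschitz, so we take $D$ to
be the whole space. The restrictions on $\delta,w_n,v_n$ in Lemma \ref{lem:step}
served only to keep points in $D$, and are no longer needed. In \eqref{eq:w} use
\[
e^{-\kappa_xa_n}+Ka_n^2\le\exp(-\kappa_xa_n+Ke^{\kappa_x}a_n^2).
\]
Iteration gives \eqref{eq:wn} with its right side multiplied by the constant
$\exp(Ke^{\kappa_x}\sum_na_n^2)$. Then \eqref{eq:vn} and Lemma \ref{lem:dev} follow
as before, now for every $\delta>0$.
\end{proof}

Neither conclusion follows from (A1)--(A3) alone, even with the weaker bound
\eqref{eq:BP}. In both of the following examples $d=s=1$, $a_n=(n+2)^{-2/3}$,
$b_n=(n+2)^{-1}$, $g=-\tanh y$, $M^{(2)}\equiv0$, $\lambda\equiv0$,
$\kappa_x=\kappa_y=1/2$, $B=[-1,1]$ and $x_0=1$.

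For (a), let $M^{(1)}\equiv0$ and $h=-q(y)\tanh(x/q(y))$, where $q(y)=1/(1+y^2)$.
As $y_0\to\infty$, we have $x_n\to1$ for each fixed $n$. So for $\epsilon=1/2$ and
any given $n_0,T_x$, the event $E_x$ fails once $y_0$ is large. Yet \eqref{eq:BP}
tends to one as $n_0\to\infty$.

For (b), let $y_0=0$, $h=-x$ and $M^{(1)}_{n+1}=\pm2x_n$ with independent fair
signs. Then (A2) holds with $c_1(x)=e^{2|x|}$ and $c_2=1$. If the constants were
independent of $\epsilon$, then $n_0=T_x=0$ would be admissible for large
$\epsilon$. A run of $n$ plus signs gives
$x_n=\prod_{k<n}(1+a_k)\ge\exp(c'n^{1/3})$ for some $c'>0$, so
$\Prob(E_x^c)\ge\exp(-O(\log^3\epsilon))$. But $a_n,\epsilon_n,\beta_n$ are at most
one and decay polynomially, so the sum in \eqref{eq:BP} is
$O(e^{-C_2\sqrt\epsilon})$, a contradiction. Heavy tails of this kind under
multiplicative noise are studied in \cite{CMZ}.

\section{Conclusion}

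The concentration bounds of \cite{BP} follow from one maximal inequality and the
two scalar inequalities \eqref{eq:w} and \eqref{eq:v}. Because the noise is split
before the Lyapunov function is applied, that function need only be Lipschitz, and
no second order noise terms arise. The martingale property is used only in Lemma
\ref{lem:noise}. Extending the result to other noise models therefore comes down to
proving the same splitting for them.

\end{document}
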